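# DECREASING SMOOTHING POLICIES FOR COSINE EXPANSIONS UNDER L₁ LOSS: THE SIZE OF THE GAIN AND THE PRICE OF SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decreasing smoothing policy estimates a density by multiplying its sample cosine coefficients by a nonincreasing sequence in $[0,1]$. Our benchmark is the smallest mean $L_1$ error of such a policy with at most $n$ terms, where $n$ is the sample size. In the worst case over densities, and with $n^{-1/2}$ added to the benchmark, the best truncation loses a factor of exact order $\log n$. The best policy whose kernel has $L_1$ norm at most a fixed $B\ge3$ loses a factor of exact order $\sqrt{\log n}$. A data based policy comes within a factor $3+o(1)$ of the benchmark for every density, up to an additive term $O(n^{-1/2}\log^6n)$. No data based policy achieves a constant below 3, even for infinitely differentiable densities.

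## 1. Introduction

### 1.1 A Review of Decreasing Smoothing Policies

Watson (1969) proposed damping the terms of an orthogonal series density estimate by multipliers. Rossi (1988) calls the multiplier sequence a smoothing policy and selects it by cross-validation among all decreasing policies. His $L_1$ criterion leads to a truncation, that is, a policy of ones and zeros. His $L_2$ criterion leads to an isotonic regression. In the cosine system he compares both with the exponential and power families
$$\alpha_r=\frac{n}{n-1+b^r}\quad(b>1),\qquad \alpha_r=\frac{n}{n+\lambda r^{2a}}\quad(a>\tfrac12,\ \lambda>0\text{ fixed}).\tag{1.1.1}$$

Decreasing policies are now well understood under squared error loss. Rounding the multipliers to 0 or 1 costs at most a factor 4. Data based rules match the best decreasing policy with leading constant 1; see Beran and Dümbgen (1998) for sequence models, and Rigollet (2005) and Dalelane (2005) for densities.

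Rossi's $L_1$ criterion raises the same two questions for $L_1$ loss. How much does a general decreasing policy gain over a truncation or an ordinary kernel? How much of that gain can be obtained from the data?

### 1.2 Data Based Smoothing under L₁ Loss

Most $L_1$ theory concerns the bandwidth of a fixed kernel. Hall and Wand (1988) gave an asymptotically optimal bandwidth for smooth densities. Devroye (1992) showed that one flat-topped kernel serves all orders of smoothness. Devroye and Lugosi (1996), using the method of Yatracos (1985), came asymptotically within a factor 3 of the best bandwidth for every density. Such guarantees can fail for infinite-dimensional classes, as Devroye and Lugosi (2000) showed for variable bandwidths.

For selection from a finite list of densities, the factor 3 is optimal (Bousquet, Kane and Moran, 2019). Aamand, Aliakbarpour, Chen and Silwal (2025) showed that mixtures of $s$ listed densities cannot improve on $3-2/s$. Those lists are designed for the lower bound. Here the candidates are prescribed smoothings of the sample, and only the density can be designed.

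### 1.3 A Preview of the Paper

Section 2 sets up the tools. Section 3 compares restricted classes with the best decreasing policy having at most $n$ terms. In the worst case, and with $n^{-1/2}$ added to the benchmark, truncations lose a factor of order $\log n$, which reflects the Lebesgue constants. Policies whose kernels have $L_1$ norm at most $B$, where $3\le B\le(\log n)/160$, lose a factor of order
$$\min\{\sqrt{\log n},\ (\log n)/B\}.$$
The cause is that a small, abrupt drop in the multipliers produces a Gibbs oscillation at little cost in variance, and this oscillation can reproduce part of the density. The densities in these examples depend on $n$.

Section 4 gives a data based policy within a factor $3+o(1)$ of the benchmark, up to $O(n^{-1/2}\log^6n)$. Section 5 shows that every rule loses the factor 3, along a subsequence of sample sizes, at a Baire-generic smooth density. We know of no earlier determination of the order $\sqrt{\log n}$ or of the optimal constant for this class.

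As in Chapter 4 of Rossi (1988), estimates may take negative values. The results are asymptotic, and no computational efficiency is claimed for the rule of Section 4.

## 2. Cosine Expansion Estimators under L₁ Loss

### 2.1 Policies and Their Kernels

Densities are taken on $[0,\pi]$ with respect to $d\mu=dx/\pi$, and are extended to even $2\pi$-periodic functions. Integrals in $x$ and inner products refer to $\mu$, and $\|\cdot\|$ is the $L_1(\mu)$ norm. The letters $c,C$ denote positive absolute constants, and $n$ is assumed large.

Let $X_1,\dots,X_n$ be a sample from $f$. For $r\ge1$ set
$$\phi_r=\sqrt2\cos rx,\qquad \gamma_r=\langle f,\phi_r\rangle,\qquad \bar\phi_r=n^{-1}\sum_i\phi_r(X_i),\qquad \xi_r=\bar\phi_r-\gamma_r .$$
A *policy* is a square summable sequence $1\ge\alpha_1\ge\alpha_2\ge\dots\ge0$. The class of policies is $\mathcal A$, and $\mathcal A_n$ consists of those that vanish for $r>n$. A *rule* is a measurable map from samples to $\mathcal A$. Define
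$$\hat f_\alpha=1+\sum_r\alpha_r\bar\phi_r\phi_r,\qquad \rho_n(\alpha,f)=E\|\hat f_\alpha-f\|,\qquad R_n(f)=\inf_{\alpha\in\mathcal A_n}\rho_n(\alpha,f).$$
Write $\hat f_\alpha-f=b_\alpha+Z_\alpha$, where $Z_\alpha=\sum\alpha_r\xi_r\phi_r$. The bias $b_\alpha$ has integral zero and coefficients $-(1-\alpha_r)\gamma_r$. The inequalities of Jensen and Cauchy–Schwarz give
$$\|b_\alpha\|\le\rho_n(\alpha,f),\qquad E\|Z_\alpha\|\le2\rho_n(\alpha,f),\qquad E\|Z_\alpha\|\le\Big(\frac{\sup f}{n}\sum\alpha_r^2\Big)^{1/2}.\tag{2.1.1}$$

For a sequence $u$, let $T_uh=\sum_{r\ge1}u_r\langle h,\phi_r\rangle\phi_r$. This is convolution with $k_u=2\sum u_r\cos rx$, so its norm on $L_1$ and on $L_\infty$ is at most $\|k_u\|$. The *kernel* of a policy is $K_\alpha=1+k_\alpha$. If $\int h=0$, then $\|T_\alpha h\|\le\|K_\alpha\|\,\|h\|$. Set
$$\mathcal K_B=\{\alpha\in\mathcal A:\|K_\alpha\|\le B\}.$$
If a policy is obtained by periodizing a kernel on the line with $L_1$ norm at most $B$, then it lies in $\mathcal K_B$, whatever the bandwidth.

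Let $F_k=\sum_{|t|<k}(1-|t|/k)\cos tx$ be the Fejér kernel, so that $F_k\ge0$ and $\|F_k\|=1$. The *trapezoid* $v^{(k)}_r=\min\{1,(2-r/k)_+\}$ has kernel $2F_{2k}-F_k$ and lies in $\mathcal K_3$. We put $v^{(0)}=0$.

The *truncation* at $k\ge0$ is the policy $1_{[1,k]}$. For $k\le n$,
$$|k_{1_{[1,k]}}(x)|\le\min\{2n,2\pi/x\},\qquad \int\min\{2n,2\pi/x\}=2+2\log n=:\Lambda.\tag{2.1.2}$$
Every policy is a mixture of truncations, so $\|k_\alpha\|\le\alpha_1\Lambda$ on $\mathcal A_n$. Suppose $u$ is supported on an interval in $\{1,\dots,n\}$ and is nonnegative and monotone there. Its level sets are intervals, so
$$\|k_u\|\le2\Lambda\max_ru_r.\tag{2.1.3}$$

### 2.2 The Random Part of the Error

Write $\nu_n(h)=n^{-1}\sum h(X_i)-Eh(X_1)$. For $N$ functions bounded in modulus by $H$, Hoeffding's lemma gives
$$E\max_{j\le N}|\nu_n(h_j)|\le H\sqrt{2\log(2N)/n}.\tag{2.2.1}$$
Let $\psi$ be a cosine polynomial of degree at most $n$ with $|\psi|\le1$. Then $\langle Z_\alpha,\psi\rangle$ is a mixture of the variables $\nu_n(T_{1_{[1,k]}}\psi)$, $k\le n$. Hence
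$$E\sup_{\alpha\in\mathcal A}|\langle Z_\alpha,\psi\rangle|\le Cn^{-1/2}\log^{3/2}n.\tag{2.2.2}$$

The next two lemmas are proved in the appendices.

**LEMMA 2.1**

For every density $f$, every $\alpha\in\mathcal A_n$ and every $k\ge1$ with $\alpha_k>0$,
$$E\|Z_{v^{(k)}}\|\le C\alpha_k^{-1}\big(\rho_n(\alpha,f)+n^{-1/2}\big).$$

**LEMMA 2.2**

Given $\beta\ge1$ and $\eta,\tau\in(0,1)$, there are $c_0>0$ and $m_0$ with the following property. Let $m_0\le m\le n$ and $1/\beta\le f\le\beta$. With probability at least $1-\eta$,
$$\|\hat f_\alpha-f\|\ge c_0\sqrt{m/n}$$
simultaneously for all $\alpha\in\mathcal A$ such that $\alpha_{3m}\ge\tau$ and $(1-\alpha_r)\gamma_r=0$ for $m<r<3m$.

### 2.3 Wave Packets

The examples use the classical functions which show that Fourier truncation is unbounded on $L_1$. For integers $k>V\ge2$, let $\tilde F_V=2\sum_{t=1}^{V-1}(1-t/V)\sin tx$, and set
$$P_k=F_V(x)\cos kx=\sum_{|t|<V}(1-|t|/V)\cos(k+t)x,$$
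$$Q_k=\tilde F_V(x)\sin kx=\sum_{t=1}^{V-1}(1-t/V)\big[\cos(k-t)x-\cos(k+t)x\big].$$
Let $\theta^{(k)}$ be the policy equal to 1 for $r<k$, to $\frac12$ at $r=k$, and to 0 afterwards. Then
$$\|P_k\|\le1,\qquad 2T_{\theta^{(k)}}P_k=P_k+Q_k,\qquad \|\tilde F_V\|\ge c\log V.\tag{2.3.1}$$
The last bound holds because $\int\tilde F_V=\frac4\pi\sum_{t<V,\ t\text{ odd}}(1-t/V)/t$.

The coefficients of any truncation of $Q_k$ are bounded by 1, have bounded total variation, and occupy fewer than $2V$ places. By Abel summation the truncation is at most $\min\{2V,C/x\}$ in modulus. Taking mixtures gives
$$\|T_\alpha Q_k\|\le C\alpha_{k-V}\log V\qquad(\alpha\in\mathcal A).\tag{2.3.2}$$

## 3. A Comparison of Classes of Decreasing Policies

### 3.1 Upper Bounds

**THEOREM 3.1**

Let $f$ be any density and put $R=R_n(f)+n^{-1/2}$. Then

(i) some truncation has risk at most $CR\log n$;

(ii) some trapezoid has risk at most $CR\sqrt{\log n}$;

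(iii) for $3\le B\le\log n$, some member of $\mathcal K_B$ has risk at most $CR\min\{\sqrt{\log n},(\log n)/B\}$.

**PROOF**

Fix $\alpha\in\mathcal A_n$ with $\rho_n(\alpha,f)\le R$, and let $0<\delta\le\frac12$. Put $k=\#\{r:\alpha_r>\delta\}$ and $v=v^{(k)}$. Let $u_r=\alpha_r/(1-\alpha_r)$ for $r>k$, and $u_r=0$ otherwise. By (2.1.3) and Lemma 2.1,
$$\|k_u\|\le4\delta\Lambda,\qquad E\|Z_v\|\le CR/\delta.\tag{3.1.1}$$

(i) Take $\delta=\frac12$. The truncation at $k$ has bias $(I-T_{1_{[1,k]}}+T_u)b_\alpha$. Its random part is $T_{u'}Z_\alpha$, where $u'_r=1/\alpha_r\le2$ for $r\le k$ and $u'_r=0$ otherwise. Now apply (2.1.1) and (2.1.3).

(ii) Take $\delta=\Lambda^{-1/2}$. Comparing coefficients gives $b_v=(I-T_v)(I+T_u)b_\alpha$. Thus $\|b_v\|\le4(1+4\delta\Lambda)R$, and (3.1.1) bounds the random part.

(iii) By (ii), it suffices to obtain the factor $(\log n)/B$ when $B\ge6$. Take $\delta=B/(8\Lambda)$ and
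$$\alpha'_r=1-(1-v_r)(1-\alpha_r)=v_r+(1-v_r)\min\{\alpha_r,\delta\}.$$
The first expression shows that $\alpha'$ is a policy. The second gives $\|K_{\alpha'}\|\le3+4\delta\Lambda\le B$. Finally $b_{\alpha'}=(I-T_v)b_\alpha$ and $Z_{\alpha'}=Z_v+(I-T_v)Z_\alpha$. Hence $\rho_n(\alpha',f)\le12R+CR/\delta$. ∎

### 3.2 Examples Attaining the Bounds

In this subsection put $m=\lfloor n^{1/4}\rfloor$ and $\sigma=\sqrt{m/n}$.

**THEOREM 3.2**

Let the class $\mathcal C$ and the number $\Gamma$ be one of the following:

(i) all truncations, with $\Gamma=\log n$;

(ii) $\mathcal K_B$, where $3\le B\le(\log n)/160$, with $\Gamma=\min\{\sqrt{\log n},(\log n)/B\}$;

(iii) the untruncated policies (1.1.1), with $\Gamma=\sqrt{\log n}$.

For all large $n$ there is a cosine polynomial density $g$, with $\frac12\le g\le2$, such that
$$R_n(g)\le C\sigma/\Gamma\qquad\text{and}\qquad\mathbb P_g\big(\|\hat f_\alpha-g\|\ge c\sigma\ \text{ for all }\alpha\in\mathcal C\big)\ge\tfrac12.$$

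Since $n^{-1/2}=o(\sigma/\Gamma)$, the orders in Theorem 3.1 are exact, with $B$ in the stated range. They remain exact when the policy in $\mathcal C$ is chosen with knowledge of both the density and the sample.

**PROOF**

Put $a=\sigma/\log n$. Lemma 2.2 is used with $\beta=2$, $\eta=\frac14$ and $\tau=\frac12$. In each case the bounds on $g$ follow from $\sigma m\le n^{-1/8}$.

(ii) Take $V=m$, $M=4m$ and $\delta=\max\{(\log n)^{-1/2},160B/\log n\}\le1$. Set
$$g=1+a\,(Q_M+2P_M/\delta).$$
By (2.3.1), the policy $\alpha=\delta\theta^{(M)}$ has bias
$$a\big[T_\alpha Q_M+(1-2/\delta)P_M\big].$$
Thus the term $aQ_M$ of $g$ has been supplied by cutting $P_M$. By (2.3.2) and (2.1.1),
$$R_n(g)\le a(C\delta\log n+2/\delta)+3\delta\sigma\le C\delta\sigma\le C\sigma/\Gamma.$$

The nonzero frequencies of $g$ lie in $(3m,5m)$. Lemma 2.2 therefore covers all policies with $\alpha_{3m}\ge\frac12$. For the remaining policies use
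$$\psi(x)=\tfrac12\sin(Mx)\sum_{t=1}^{m-1}\frac{\sin tx}{t}.$$
The partial sums of $\sum t^{-1}\sin tx$ are bounded by 2, so $|\psi|\le1$. With $w_t=(1-t/m)/(8t)$, we have $\langle P_M,\psi\rangle=0$ and
$$\langle Q_M-T_\alpha Q_M,\psi\rangle=\sum_{t=1}^{m-1}w_t(2-\alpha_{M-t}-\alpha_{M+t})\ge\frac{\log m-1}{8}\ge\frac{\log n}{40}.$$
For $\alpha\in\mathcal K_B$ we have $\|T_\alpha P_M\|\le B$, and hence
$$\langle T_\alpha P_M,\psi\rangle=\sum_{t=1}^{m-1}w_t(\alpha_{M-t}-\alpha_{M+t})\le\frac{\delta\log n}{160}.\tag{3.2.1}$$
It follows that $\langle-b_\alpha,\psi\rangle\ge\sigma/80$. By (2.2.2), $\sup_\alpha|\langle Z_\alpha,\psi\rangle|=o(\sigma)$ in probability. This proves (ii).

(iii) Use the same density with $\delta=(\log n)^{-1/2}$. Only (3.2.1) needs a new proof.

If $b^{3m}\ge n^2$, or respectively the power of $3m$ in (1.1.1) is at least $n^2$, then $\alpha_r=O(1/n)$ for $r\ge3m$. Otherwise $\log b$, or respectively the exponent, is small enough that the derivative in $r$ has modulus at most $2(\log n)/(3m)$ on $r\ge3m$. In either case
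$$\alpha_{M-t}-\alpha_{M+t}\le\min\{1,\ 2t(\log n)/m\}.$$
The sum in (3.2.1) is therefore $O(\log\log n)$, which suffices.

(i) Let $d=\lfloor n^{1/8}\rfloor$ and
$$g=1+\tfrac14\cos dx+a(F_{6m}-1).$$
The trapezoid $v^{(d)}$ has risk at most $8a+2\sqrt{d/n}\le Ca$.

A truncation at $k<d$ has error at least $\frac18$, as is seen by integrating against $\cos dx$. Lemma 2.2 covers all $k\ge3m$. For $d\le k<3m$, let $D_k$ be the Dirichlet kernel and put $z=(k+1)/(6m)\le\frac12$. The bias is
$$a\big[(1-z)D_k+zF_{k+1}-F_{6m}\big].$$
Since $\|D_k\|\ge c\log k$, this has norm at least $c\sigma$. Integrate the error against the sign $\psi_k$ of the bias. The random part contributes $\nu_n(T_{1_{[1,k]}}\psi_k)$. By (2.2.1) this is $o(\sigma)$ in probability, uniformly in $k<3m$. ∎

## 4. A Data Based Decreasing Policy

### 4.1 Reduction to Finitely Many Policies

Section 3 shows that a set of candidates must include policies with abrupt drops. We obtain a small such set by Maurey's sampling argument (see Pisier, 1981), applied separately to each dyadic range of $\alpha_r$ and of $1-\alpha_r$.

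**LEMMA 4.1**

There is a set $\mathcal N\subset\mathcal A_n$ with $\log|\mathcal N|\le C\log^{10}n$ such that, for every density $f$,
$$\min_{\alpha\in\mathcal N}\rho_n(\alpha,f)\le(1+C/\log n)R_n(f)+2\Lambda/n.$$

**PROOF**

Let $H=\lceil\log_2n\rceil$ and $J=\lceil\log^8n\rceil$. The points $2^{-i}$ and $1-2^{-i}$, $1\le i\le H$, cut $[0,1]$ into $2H$ closed intervals $\Delta$. Let $\mathcal N$ consist of the policies
$$\sum_\Delta\frac{|\Delta|}{J}\sum_{j=1}^J1_{[1,k_{\Delta,j}]},\qquad 0\le k_{\Delta,j}\le n.$$
Then $|\mathcal N|\le(n+1)^{2HJ}$.

Fix $\alpha\in\mathcal A_n$. Independently of each other and of the sample, draw $t_{\Delta,j}$ uniformly from $\Delta$. The choice $k_{\Delta,j}=\#\{r:\alpha_r>t_{\Delta,j}\}$ gives $\alpha'\in\mathcal N$ with $\alpha'-\alpha=\sum_\Delta d^\Delta$, where
$$d^\Delta_r=\frac{|\Delta|}{J}\sum_j1\{\alpha_r>t_{\Delta,j}\}-\int_\Delta1\{\alpha_r>t\}\,dt.$$
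For each $x$, the value $k_{d^\Delta}(x)/|\Delta|$ is a centered average of $J$ independent variables obeying (2.1.2). Hence $E\|k_{d^\Delta}\|\le|\Delta|\Lambda/\sqrt J$.

The contribution of $\Delta$ to $\hat f_{\alpha'}-\hat f_\alpha$ is $\sum_rd_r^\Delta\bar\phi_r\phi_r$. Its norm is at most $\|k_{d^\Delta}\|$, so the two end intervals contribute at most $2\Lambda/n$ in expectation.

For any other $\Delta$, the sequence $d^\Delta$ vanishes outside the interval $\{r:\alpha_r\in\Delta\}$. On that interval put $u_r=1/\alpha_r$ and $u'_r=1/(1-\alpha_r)$, and let both vanish elsewhere. Both are monotone on the interval and at most $1/|\Delta|$. Moreover
$$\sum_rd_r^\Delta\bar\phi_r\phi_r=T_{d^\Delta}\big(T_uZ_\alpha-T_{u'}b_\alpha\big).$$
By independence, (2.1.1) and (2.1.3), this has expected norm at most $6\Lambda^2J^{-1/2}\rho_n(\alpha,f)$. Summing over $\Delta$ gives
$$E\rho_n(\alpha',f)\le(1+12H\Lambda^2J^{-1/2})\rho_n(\alpha,f)+2\Lambda/n,$$
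and the lemma follows. ∎

### 4.2 The Rule

We apply the minimum distance method of Yatracos (1985) and Devroye and Lugosi (1996) to $\mathcal N$.

Hold out $l=\lceil n/\log n\rceil$ observations. For $\alpha\in\mathcal N$, let $h_\alpha$ be the estimate computed from the other $n'=n-l$. Let $\Psi$ be the set of functions $\operatorname{sgn}(h_\alpha-h_{\alpha'})$ with $\alpha,\alpha'\in\mathcal N$, and let $\bar\psi$ be the mean of $\psi$ over the held-out points. Choose $\hat\alpha\in\mathcal N$ to minimize
$$D(\alpha)=\max_{\psi\in\Psi}|\langle h_\alpha,\psi\rangle-\bar\psi|.$$
The final estimate $\hat f_{\hat\alpha}$ uses the whole sample.

**THEOREM 4.2**

For every density $f$,
$$E\|\hat f_{\hat\alpha}-f\|\le\Big(3+\frac C{\log n}\Big)R_n(f)+\frac{C\log^6n}{\sqrt n}.$$

**PROOF**

Let $\zeta=\max_\Psi|\bar\psi-\langle f,\psi\rangle|$. For each $\alpha\in\mathcal N$,
$$\|h_{\hat\alpha}-h_\alpha\|\le D(\hat\alpha)+D(\alpha)\le2D(\alpha)\le2\|h_\alpha-f\|+2\zeta.$$
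Apply (2.2.1) to $\zeta$, conditionally on the $n'$ retained points. This gives
$$E\|h_{\hat\alpha}-f\|\le3\min_{\mathcal N}\rho_{n'}(\alpha,f)+Cn^{-1/2}\log^6n.\tag{4.2.1}$$

Next,
$$\rho_n(\alpha,f)\le\rho_{n'}(\alpha,f)\le\frac{n+l}{n-l}\,\rho_n(\alpha,f).\tag{4.2.2}$$
The first inequality holds because $\hat f_\alpha$ is the average of its versions on all subsamples of size $n'$. For the second, Jensen's inequality over the held-out points gives $n\rho_n\ge n'\rho_{n'}-l\|b_\alpha\|$.

Changing one observation changes $\|\hat f_\alpha-f\|$ by at most $2\Lambda/n$. The bounded differences inequality therefore gives
$$E\max_{\mathcal N}\big|\,\|\hat f_\alpha-f\|-\rho_n(\alpha,f)\big|\le\Lambda\sqrt{2\log(2|\mathcal N|)/n}\le Cn^{-1/2}\log^6n.$$
The same holds for $h_\alpha$ and $\rho_{n'}$. Together with the first inequality in (4.2.2), this yields
$$E\|\hat f_{\hat\alpha}-f\|\le E\|h_{\hat\alpha}-f\|+Cn^{-1/2}\log^6n.$$
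Now combine (4.2.1), the second inequality in (4.2.2), and Lemma 4.1. ∎

The additive term is $o(\sigma/\Gamma)$. At the densities of Theorem 3.2, this rule therefore improves by a factor of at least $c\Gamma$ on every rule with values in $\mathcal C$. Case (i) includes Rossi's unconstrained $L_1$ policy.

## 5. The Constant 3 Cannot Be Reduced

Let $\mathcal S$ be the set of densities whose even periodic extension is infinitely differentiable. It is a complete metric space under uniform convergence of all derivatives.

**THEOREM 5.1**

Let $A_n\ge1$ with $\log A_n=o(\log n)$, and let $\hat\alpha_n$ be any sequence of rules. For every $f$ in a dense $G_\delta$ subset of $\mathcal S$,
$$\limsup_{n\to\infty}\ \frac{E\|\hat f_{\hat\alpha_n}-f\|}{R_n(f)+A_nn^{-1/2}}\ \ge3.\tag{5.0.1}$$

With $A_n=\log^7n$, the rule of Theorem 4.2 makes the left side at most 3 for every density. The constant is thus exactly 3.

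**PROOF**

For fixed $n$, the numerator is lower semicontinuous in $f$ by Fatou's lemma. The function $R_n$ is an infimum of continuous functions, so it is upper semicontinuous. Hence the set of $f$ at which the ratio exceeds $3-40\eta$ for some $n\ge n_0$ is open. By Baire's theorem it suffices to show that this set is dense, for each $\eta\in(0,1/20)$ and each $n_0$.

Strictly positive cosine polynomial densities are dense in $\mathcal S$. Fix one, $p$, of degree $d$, and choose $\beta$ with $2/\beta\le p\le\beta/2$. We construct densities tending to $p$ at which the ratio exceeds $3-40\eta$. Put
$$m=\lceil A_n^2\log^4n\rceil=n^{o(1)},\qquad M=4m.$$
Constants in $O(\cdot)$ may depend on $p$ and $\eta$.

*Step 1. Several good policies with almost disjoint biases.*

Fix an integer $s\ge1/\eta$. Taking Fejér means of densities with disjoint supports, choose cosine polynomial densities $h_1,\dots,h_s$ with $\int\max_jh_j\ge(1-\eta)s$. Write
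$$h_j=\sum_{|l|\le q}c_{jl}\cos lx,\qquad c_{j0}=1,\quad c_{j,-l}=c_{jl},\quad|c_{jl}|\le1.$$

Let $\kappa=\frac2\pi\|\tilde F_V\|$. By (2.3.1) and (2.3.2) there is $\tau\in(0,1)$, depending only on $\eta$, such that
$$\|T_\alpha Q_k\|\le\eta\kappa\quad\text{whenever }\alpha_{k-V}\le\tau.\tag{5.0.2}$$
Let $c_0$ be the constant of Lemma 2.2 for $\beta,\eta,\tau$. Put $\varepsilon=c_0\sqrt{m/n}$ and $a=\varepsilon/\kappa$.

Below we choose a small $\delta>0$, then a large integer $V$, then a large integer $W>2V$, all independent of $n$. Define
$$g=p+a\sum_{|l|\le q}Q_{M+lW}+\frac{2a}\delta\sum_{0<|l|\le q}P_{M+lW}.$$
For large $n$ this is a density between $1/\beta$ and $\beta$, and the frequencies of $g-p$ lie in $(3m,5m)$.

Let $\alpha^j$ equal 1 for $r\le d$, and equal
$$\delta\sum_{0<|l|\le q}(1-c_{jl})\,\theta_r^{(M+lW)}\qquad\text{for }r>d.$$
These values are at most $4q\delta$, so $\alpha^j\in\mathcal A_n$ for small $\delta$ and large $n$. Set
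$$G_j=-a\sum_{|l|\le q}c_{jl}Q_{M+lW}=-a\,Q_M(x)\,h_j(Wx).$$
The policy $\theta^{(M+lW)}$ cuts the packet $P_{M+lW}$ as in (2.3.1), and keeps or deletes each of the other packets whole. Thus the bias of $\alpha^j$ at $g$ is $G_j$, plus $a\sum_lT_{\alpha^j}Q_{M+lW}$, plus multiples of the packets $P_{M+lW}$. By (2.3.1) and (2.3.2),
$$\|b_{\alpha^j}-G_j\|\le C\varepsilon\Big(q^2\delta+\frac{q^2+q/\delta}{\log V}\Big).$$
Also $\sum_r(\alpha^j_r)^2\le d+80q^2\delta^2m$. We may therefore choose $\delta$, and then $V$, so that for large $n$
$$\|b_{\alpha^j}-G_j\|\le\eta\varepsilon,\qquad\Big(\frac\beta n\sum_r(\alpha_r^j)^2\Big)^{1/2}\le\eta\varepsilon.\tag{5.0.3}$$

Fejér's lemma states that $\int u(x)w(kx)\to\int u\int w$ as $k\to\infty$, for continuous even $2\pi$-periodic $u$ and $w$. Apply it to $|G_j|=a|\tilde F_V(x)|\,h_j(Wx)\,|\sin Mx|$, first in $M$ and then in $W$. For every sufficiently large fixed $W$, and all large $n$,
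$$\|G_j\|\le(1+\eta)\varepsilon,\qquad\int\max_j|G_j|\ge(1-2\eta)s\varepsilon.\tag{5.0.4}$$

*Step 2. No policy does appreciably better at $g$.*

Taking Fejér means of sign functions, choose sine polynomials $\psi_1,\psi_2$, bounded by 1 in modulus, with
$$\langle\tilde F_V,\psi_1\rangle\,\langle\sin,\psi_2\rangle\ge(1-\eta)\kappa.$$
Require also that $W>2V+\deg\psi_1$. The cosine polynomial $\psi(x)=\psi_1(x)\psi_2(Mx)$ has all its frequencies within $\deg\psi_1$ of positive multiples of $M$. For large $n$, the only summand of $g$ sharing a frequency with $\psi$ is $aQ_M$.

Since $\tilde F_V\psi_1$ has degree less than $M$, we have $\langle Q_M,\psi\rangle=\langle\tilde F_V,\psi_1\rangle\langle\sin,\psi_2\rangle$. If $\alpha_{3m}<\tau$, then (5.0.2) gives
$$\langle-b_\alpha,\psi\rangle=a\langle Q_M-T_\alpha Q_M,\psi\rangle\ge(1-2\eta)\varepsilon.$$
By (2.2.2), $\sup_\alpha|\langle Z_\alpha,\psi\rangle|=o(\varepsilon)$ in probability. Policies with $\alpha_{3m}\ge\tau$ are covered by Lemma 2.2. Thus, for large $n$, there is an event $\Omega$ with $\mathbb P_g(\Omega)\ge1-2\eta$ on which
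$$\|\hat f_\alpha-g\|\ge(1-4\eta)\varepsilon\qquad\text{for all }\alpha\in\mathcal A.\tag{5.0.5}$$

*Step 3. A hidden perturbation favoring one policy.*

We use a smooth version of the hidden spikes of Bousquet et al. (2019) and Aamand et al. (2025). Divide $[0,\pi]$ into $N=m^3$ equal cells $I$, and each cell into $s$ equal parts. Fix a smooth function $\chi$, compactly supported in $(0,1)$, with $0\le\chi\le1$ and $\int_0^1\chi(x)\,dx\ge1-\eta$. Let $\chi_{I,i}$ be its rescaled copy on the $i$th part of $I$.

Let $\bar G_j$ be the step function agreeing with $G_j$ at the cell midpoints. Since $G_j=O(\varepsilon)$ and $G_j'=O(m\varepsilon)$, we have $\sup|\bar G_j-G_j|=o(\varepsilon)$. For $\omega\in\{1,\dots,s\}^N$ put
$$u_{j\omega}=\bar G_j\sum_I\Big(\sum_{i=1}^s\chi_{I,i}-s\chi_{I,\omega_I}\Big),\qquad f_{j\omega}=g+u_{j\omega}.$$
The function $u_{j\omega}$ is smooth and $O(\varepsilon)$. It has integral zero on each cell, and its average over $\omega$ vanishes at each point. The $k$th derivative of $f_{j\omega}-p$ is $O_k(\varepsilon N^k)=o(1)$. Hence $f_{j\omega}\to p$ in $\mathcal S$, uniformly in $j$ and $\omega$.

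Because the cell integrals vanish, $\langle u_{j\omega},\phi_r\rangle=O(\varepsilon m/N)$ for $r\le5m$. Therefore $\|T_{\alpha^j}u_{j\omega}\|=o(\varepsilon)$. The function $1-\sum_i\chi_{I,i}+s\chi_{I,\omega_I}$ is nonnegative with mean 1 on $I$, so $\|\bar G_j-u_{j\omega}\|=\|\bar G_j\|$.

The bias of $\alpha^j$ at $f_{j\omega}$ is its bias at $g$ plus $T_{\alpha^j}u_{j\omega}-u_{j\omega}$. By (2.1.1), (5.0.3) and (5.0.4), for large $n$,
$$R_n(f_{j\omega})+A_nn^{-1/2}\le(1+4\eta)\varepsilon.\tag{5.0.6}$$

*Step 4. The sample reveals neither $j$ nor any given $\omega_I$.*

Let $\mathbb P_j$ be the law of the sample from $f_{j\omega}$, averaged over $\omega$. We use Ingster's second moment argument. For independent uniform $\omega,\omega'$, the variables $Y_I=\int_Iu_{j\omega}u_{j\omega'}/g$ are independent, centered and $O(\varepsilon^2/N)$. Hoeffding's lemma gives
$$E_g\Big(\frac{d\mathbb P_j}{d\mathbb P_g}\Big)^2=E\Big(1+\sum_IY_I\Big)^n\le\exp\big(O(n^2\varepsilon^4/N)\big)=\exp\big(O(1/m)\big).$$
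So the total variation distance between $\mathbb P_j$ and $\mathbb P_g$ tends to zero.

Let $e=\hat f_{\hat\alpha_n}-g$, which is a function of the sample. Let $L_j$ be the average of $\|e-u_{j\omega}\|$ over $\omega$, with the sample held fixed. We claim that
$$\operatorname*{avg}_\omega E_{f_{j\omega}}\|e-u_{j\omega}\|=E_{\mathbb P_j}L_j+o(\varepsilon).\tag{5.0.7}$$
The argument is that of Assouad's lemma. For a fixed sample, $\int_I|e-u_{j\omega}|$ depends on $\omega$ only through $\omega_I$, and differs from its average over $\omega_I$ by $O(\varepsilon/N)$. Resetting $\omega_I$ to 1 in the sampling density changes the law of the sample by $O(\sqrt{n\varepsilon^2/N})=o(1)$ in total variation. After this resetting, the expected difference averages to zero over $\omega_I$. Each cell thus contributes an error $o(\varepsilon/N)$, uniformly in $I$, and (5.0.7) follows.

*Step 5. The average risk.*

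Put $y_j=\bar G_j\sum_{I,i}\chi_{I,i}$. At each point, $u_{j\omega}$ equals $y_j$ for a fraction $1-1/s$ of the $\omega$, and equals $-(s-1)y_j$ for the rest. Hence
$$L_j\ge(1-1/s)\big(\|e-y_j\|+\|y_j\|\big)-\|e\|/s.$$
Pointwise, $|e-y_j|+|y_j|$ is at least $|e|$, and also at least $2|y_j|-|e|$. Use the second bound for an index maximizing $|y_j|$ and the first for all others. This gives
$$\sum_j\big(|e-y_j|+|y_j|\big)\ge(s-2)|e|+2\max_j|y_j|.$$
Also $\int\max_j|y_j|\ge(1-\eta)\int\max_j|\bar G_j|$. By (5.0.4) and (5.0.5), on $\Omega$ and for large $n$,
$$\frac1s\sum_jL_j\ge(1-4\eta)\|e\|+2(1-5\eta)\varepsilon\ge(3-18\eta)\varepsilon.$$

The $L_j$ are nonnegative. By Step 4, the measure with density $\min_jd\mathbb P_j$ gives $\Omega$ mass at least $1-3\eta$ for large $n$. Thus (5.0.7) shows that the risk, averaged over $j$ and $\omega$, is at least $(3-28\eta)\varepsilon$. By (5.0.6), at some $f_{j\omega}$ the ratio in (5.0.1) is at least
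$$\frac{3-28\eta}{1+4\eta}>3-40\eta.$$
This proves the required density of the open set, and hence the theorem. ∎

## Appendix 1. The Proof of Lemma 2.1

Let $Y_\alpha(y,x)=\frac12[K_\alpha(x-y)+K_\alpha(x+y)]$, so that $\hat f_\alpha=n^{-1}\sum_iY_\alpha(X_i,\cdot)$. With independent random signs $\epsilon_i$, put
$$W_\alpha=n^{-1}E\Big\|\sum_i\epsilon_iY_\alpha(X_i,\cdot)\Big\|,\qquad S_\alpha=\Big\|\Big(\sum_iY_\alpha(X_i,\cdot)^2\Big)^{1/2}\Big\|.$$
Write $v=v^{(k)}$ and $\rho=\rho_n(\alpha,f)$. Symmetrization gives $E\|Z_v\|\le2W_v$ and
$$W_\alpha\le2E\|Z_\alpha\|+n^{-1/2}\|f+b_\alpha\|\le5\rho+n^{-1/2}.$$
Khintchine's inequality gives $nW_v\le ES_v$ and $ES_\alpha\le CnW_\alpha$. It remains to prove $S_v\le CS_\alpha/\alpha_k$ for every sample.

Divide $[0,\pi]$ into $k$ equal cells $I$, containing $N_I$ observations each. Since $|K_v(x)|\le C\min\{k,1/(kx^2)\}$ for $|x|\le\pi$,
$$S_v\le\sum_I\sqrt{N_I}\int\sup_{y\in I}|Y_v(y,\cdot)|\le C\sum_I\sqrt{N_I}.$$

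For a lower bound on $S_\alpha$, let $h$ be the periodic function equal to $(1-k|x|)_+$ on $[-\pi,\pi]$. Its Fourier coefficients
$$\hat h_r=\frac1{2\pi k}\Big(\frac{\sin(r/2k)}{r/2k}\Big)^2$$
are nonnegative, and are at least $c/k$ for $0\le r\le k$. Put $h_y(x)=h(x-y)+h(x+y)$. Then
$$\langle Y_\alpha(y,\cdot),h_y\rangle=2\hat h_0+4\sum_{r\ge1}\alpha_r\hat h_r\cos^2ry\ge\frac{c\alpha_k}k\sum_{r=0}^k\cos^2ry\ge c\alpha_k.$$
The last step follows by summing $\cos^2ry+\cos^22ry\ge7/16$ over $0\le r\le k/2$.

On $[0,\pi]$, the function $h_y$ is at most 2 and vanishes for $|x-y|>1/k$. Let $I^*$ be the union of $I$ and its neighbors. Then $\int_{I^*}|Y_\alpha(y,\cdot)|\ge c\alpha_k$ for $y\in I$. By Cauchy–Schwarz,
$$3S_\alpha\ge\sum_{I:N_I>0}N_I^{-1/2}\sum_{X_i\in I}\int_{I^*}|Y_\alpha(X_i,\cdot)|\ge c\alpha_k\sum_I\sqrt{N_I}.\qquad∎$$

## Appendix 2. The Proof of Lemma 2.2

Constants here may depend on $\beta$ and $\eta$. Let $w_r=(1-|r-2m|/m)_+$ and $y=\sum w_r\xi_r\phi_r$. Since $k_w=2F_m(x)\cos2mx$, the operator $T_w$ has norm at most 2 on $L_1$. For the policies in question, $T_w(\hat f_\alpha-f)=T_\alpha y$.

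The covariance matrix of $(\phi_r(X_1))_{m<r<3m}$ has eigenvalues in $[1/\beta,\beta]$. Hence $E\|y\|_2^2\ge cm/n$. Expand $\|y\|_2^2$ as a double sum over the observations. The diagonal part has variance $O(m^2/n^3)$. The off-diagonal part has variance at most
$$2n^{-2}\sum_{m<r,r'<3m}\operatorname{Cov}(\phi_r,\phi_{r'})^2\le4\beta^2m/n^2.$$
For large $m_0$, Chebyshev's inequality gives $\|y\|_2\ge c\sqrt{m/n}$ with probability at least $1-\eta/2$.

For each $x$, the value $y(x)$ is the mean of $n$ independent centered variables of size $O(m)$ and variance $O(m)$. Thus $Ey(x)^4=O(m^2/n^2+m^3/n^3)=O(m^2/n^2)$. Markov's inequality gives $\|y\|_4\le C\sqrt{m/n}$ with probability at least $1-\eta/2$.

By the theorem of M. Riesz, Fourier truncations are uniformly bounded on $L_4$. So $\|T_\alpha y\|_4\le C\|y\|_4$ for every policy. If $\alpha_{3m}\ge\tau$, then also $\|T_\alpha y\|_2\ge\tau\|y\|_2$. On the intersection of the two events, Hölder's inequality gives
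$$2\|\hat f_\alpha-f\|\ge\|T_\alpha y\|\ge\frac{\|T_\alpha y\|_2^3}{\|T_\alpha y\|_4^2}\ge c\tau^3\sqrt{m/n}.\qquad∎$$
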